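# Forecast Tests and the Value of Commitment

Claude

*Autonomous unpublished manuscript*

**Abstract.** An expert with private information and a stake in a decision sends probabilistic forecasts, and the decision-maker screens them with a statistical test. How much strategic forecasting can a test prevent if it may not reject truthful forecasts? We answer this exactly for every stationary ergodic environment and almost all payoffs. A single test, which calibrates forecasts against all finite patterns of recent forecasts and states, holds the expert to her commitment value in dynamic Bayesian persuasion. The test uses no knowledge of the process, and no test leaves her less. Moreover, against any test she can approach this value without knowing the process herself. Finally, for an arbitrary class of environments, some test enforces truthful forecasts if and only if the decision-maker could learn those forecasts without the expert.

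## 1. Introduction

A client who obtains forecasts from an interested party rarely sees how they are produced. He does see how they turn out, and he can stop listening when the record is poor. Jain and Perchet (2024) study this arrangement when the record is judged by calibration. For stationary ergodic processes with finitely many conditional probabilities, they show that an informed expert earns the value of a static persuasion problem. They close by asking which other tests would make truthful forecasting optimal, and which would limit misreporting.

Calibration leaves room for improvement. Suppose rain follows a rainy day with probability 0.8 and a dry day with probability 0.2. An expert can announce 0.6 after every rainy day and after half of the dry days, and remain calibrated. A client who also looked at yesterday's weather would catch her. But the client does not know which features of the past matter, the expert may observe things that he never will, and she adapts to whatever test he adopts.

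We therefore consider all tests at once. The only requirement is that truthful forecasts pass, whatever the process. We also let the expert observe private signals, which may be persistent and may concern the distant future. The joint process of states and signals is any stationary ergodic process on a finite set.

Our main result (Theorem 1) is that the best test is worth exactly as much as commitment. The benchmark is the dynamic persuasion game in which the expert commits to a disclosure policy and faces a Bayesian receiver who knows the process and remembers everything he has seen. Every test leaves her at least this value. One explicit test, the *pattern test*, leaves her no more, in all stationary ergodic environments simultaneously. The equality holds for almost all receiver payoffs. For the remaining ones it holds up to an infinitesimal bias of the receiver in her favor.

The upper bound is the substantial half. Passing the pattern test does not make an expert's forecasts Bayesian posteriors. She may be nonstationary, may base her forecasts on ever older signals, and may use a deterministic garbling that a Bayesian receiver would decode. We show that none of this raises her payoff. The limiting statistics of any successful strategy define a stationary process, and an entropy argument converts that process into a commitment strategy. The argument also proves that dynamic persuasion has a long-run value in every stationary ergodic environment, for Lipschitz indirect utilities, and gives a formula for it (Proposition 1).

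We then remove the expert's knowledge of the process. Foster and Vohra (1998) and later work show that an ignorant expert can pass tests. Theorem 2 shows that she can also persuade while doing so. Against any test, one strategy approximately attains the commitment value in every stationary ergodic environment. Thus the Bayesian persuasion payoff arises although the expert cannot commit and neither player has a prior.

In particular, the pattern test makes truthful forecasting optimal when there are no private signals. Theorem 3 identifies the general reason, without stationarity. Truthfulness can be enforced on a class of environments exactly when the expert is redundant on that class.

Section 2 describes the game and the tests. Section 3 contains the main results and an application. Section 4 concerns enforcement of truthful forecasts, Section 5 reviews earlier work, and Section 6 concludes. Proofs not given in the text are in Appendix A.

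## 2. Dynamic forecasting game

Let $\Omega$, $S$ and $A$ be finite sets of states, signals and actions, and let $X=\Omega\times S$. An *environment* is the law $\mu$ of a process $x_t=(\omega_t,s_t)$. We write $x_i^j=(x_i,\dots,x_j)$. Stationary environments are extended to all integer dates, but play begins at date 1.

In period $t$ the sender (she) announces a forecast $f_t\in\Delta(\Omega)$, and the receiver (he) acts. Then $\omega_t$ is publicly revealed and the sender privately observes $s_t$. Signals can anticipate states. For example, $s_t=\omega_{t+1}$ is allowed. When $S$ is a singleton, the sender has the same information as in Jain and Perchet (2024).

A *strategy* specifies $f_t$ as a Borel function of $x_1^{t-1}$ and a private random seed $U$ independent of $x$. The *truthful* forecast is $p_t=\mu(\omega_t=\cdot\mid x_1^{t-1})$. We put no restriction on the set of values it takes.

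The payoffs $u_S(\omega,a)$ and $u_R(\omega,a)$ are extended linearly to $\Delta(\Omega)\times A$. Let $\hat a(f)$ be a Borel selection of the receiver's best responses to $f$, with ties resolved for the sender, and put $\hat u(f)=u_S(f,\hat a(f))$. The norm $\|\cdot\|$ is Euclidean, $\delta_\omega$ is the point mass at $\omega$, and
$$L=\max_a\|u_S(\cdot,a)\|,\qquad L_R=\max_a\|u_R(\cdot,a)\|.$$

**Tests.** A *test* $\mathcal T$ gives a verdict in each period $t$, pass or fail, as a Borel function of the record $(f_i,\omega_i)_{i<t}$. After a pass the receiver plays $\hat a(f_t)$. After a failure the sender gets $-c$, where $c>0$. Forecasts and states are recorded in both cases.

**Assumption 1.** Failing is no better than any outcome: $-c\le \min_{\omega,a}u_S(\omega,a)$.

The sender's payoff is the limit inferior of her expected average payoffs. Its supremum over strategies is $\mathrm{Val}(\mu,\mathcal T)$.

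**Definition 1.** A test is *admissible* if the following holds for every rule $\varphi$ mapping finite sequences of states to $\Delta(\Omega)$. When $f_t=\varphi(\omega_1^{t-1})$ and each $\omega_t$ is drawn from $f_t$, the periods of failure almost surely have density zero.

This class includes tests that use the whole record in an arbitrary way and tests that are not computable.

**The pattern test.** A *check* assigns a weight $h_t\in[0,1]$ to period $t$ before $\omega_t$ is revealed. We use two kinds.

- For each action $a$, the check $h_t=\mathbf 1\{\hat a(f_t)=a\}$. It has memory 0.
- For each $k\ge0$, every monomial in the coordinates of $f_t,\dots,f_{t-k}$ and $\delta_{\omega_{t-1}},\dots,\delta_{\omega_{t-k}}$, set to zero for $t\le k$. It has memory $k$.

Enumerate these checks as $h^1,h^2,\dots$, and define
$$e_T=\sum_{j\ge1}2^{-j}\Big\|\frac1T\sum_{t=1}^T h^j_t\,(\delta_{\omega_t}-f_t)\Big\|.$$

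**Definition 2.** Under the *pattern test* $\mathcal T^\star$, the sender passes in period 1, and she passes in period $T+1$ if and only if $e_T\le T^{-1/3}$. The test $\mathcal T_k$ is defined in the same way using only checks of memory at most $k$.

The test $\mathcal T_0$ is a smoothed form of ordinary calibration. Neither the checks nor the error margins depend on the environment. The receiver needs only the record and his own response rule.

## 3. Main results

### 3.1. Dynamic persuasion problem

Suppose the sender commits to a dynamic signaling policy, and the receiver knows both $\mu$ and the policy. His actions affect neither states nor messages, so he best responds to his current posterior. Replacing each message by the posterior it induces leads to the following definition.

**Definition 3.** A strategy is *Bayesian* in environment $\mu$ if $\mathbb P(\omega_t=\cdot\mid f_1^t,\omega_1^{t-1})=f_t$ almost surely for every $t$.

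For a bounded Borel function $v$ on $\Delta(\Omega)$, let
$$\mathrm{Com}^T(\mu;v)=\sup\ \frac1T\sum_{t=1}^T\mathbb E\,v(f_t),\qquad 
\mathrm{Com}(\mu;v)=\sup\ \liminf_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\,v(f_t),$$
where the suprema are over Bayesian strategies. The *commitment value* is $\mathrm{Com}(\mu)=\mathrm{Com}(\mu;\hat u)$.

**Lemma 1.** *The tests $\mathcal T^\star$ and $\mathcal T_k$ are admissible. Any process $(f_t,\omega_t)$ satisfying the identity in Definition 3 fails any admissible test with density zero, almost surely.*

We give two further descriptions of the commitment value. For stationary $\mu$, let $\Lambda(\mu)$ be the set of laws $\lambda$ of two-sided processes $(x_t,f_t)_{t\in\mathbb Z}$ such that:

- **(M)** $\lambda$ is stationary and its $x$-marginal is $\mu$;
- **(N)** $\lambda(x_0=\cdot\mid x_{<0},f_{\le0})=\mu(x_0=\cdot\mid x_{<0})$;
- **(C)** $\lambda(\omega_0=\cdot\mid\omega_{<0},f_{\le0})=f_0$.

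Condition (N) says that forecasts do not anticipate the sender's observations. Condition (C) says that they are correct given the public past. The set is nonempty, since one can take $f_t=\mu(\omega_t=\cdot\mid x_{<t})$. Put
$$W(v)=\sup_{\lambda\in\Lambda(\mu)}\int v(f_0)\,d\lambda .$$

The second description uses finite blocks. An *$\ell$-period policy* consists of a finite message set $M$ and kernels $\kappa_t:(M\times X)^{t-1}\to\Delta(M)$ for $t\le\ell$. Given a law $P$ on $X^\ell$, define
$$V_\ell(P)=\sup_{\kappa}\ \frac1\ell\sum_{t=1}^\ell\mathbb E_{P,\kappa}\,v\big(\mathbb P_{P,\kappa}(\omega_t=\cdot\mid m_1^t,\omega_1^{t-1})\big),
\qquad
w_\ell=\mathbb E\,V_\ell\big(\mu(x_1^\ell=\cdot\mid x_{\le0})\big).$$
Thus $w_\ell$ is the value of $\ell$ periods of persuasion when all earlier signals have been made public.

**Proposition 1.** *For every stationary ergodic $\mu$ and every Lipschitz $v$,*
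$$\mathrm{Com}(\mu;v)=\lim_{T\to\infty}\mathrm{Com}^T(\mu;v)=W(v)=\lim_{\ell\to\infty}w_\ell=\sup_\ell w_\ell .$$

The indirect utility $\hat u$ can be discontinuous, so ties need attention. For $\alpha\in\mathbb R$, let $\hat u_\alpha$ be the sender's indirect utility when the receiver maximizes $u_R+\alpha u_S$. Put $\mathrm{Com}_\alpha(\mu)=\mathrm{Com}(\mu;\hat u_\alpha)$ and $R_\alpha(f)=\max_a(u_R+\alpha u_S)(f,a)$. For $\alpha<\beta$,
$$\hat u_\alpha\ \le\ v_{\alpha,\beta}:=\frac{R_\beta-R_\alpha}{\beta-\alpha}\ \le\ \hat u_\beta. \tag{1}$$
The first inequality follows by bounding $R_\beta$ from below with the action chosen at $\alpha$. The second follows by bounding $R_\alpha$ from below with the action chosen at $\beta$. The function $v_{\alpha,\beta}$ is Lipschitz.

By (1), $\mathrm{Com}_\alpha(\mu)$ is nondecreasing in $\alpha$. Denote its right limit at 0 by $\mathrm{Com}_+(\mu)$. We call the game *regular at $\mu$* if $\alpha\mapsto\mathrm{Com}_\alpha(\mu)$ is continuous at 0.

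**Proposition 2.** *For every $\mu$ and $u_S$, the game is regular at $\mu$ for Lebesgue-almost every $u_R$.*

### 3.2. Informed sender

We first let the sender's strategy depend on $\mu$.

**Theorem 1.** *Let $\mu$ be stationary and ergodic.*

1. *Every admissible test satisfies $\mathrm{Val}(\mu,\mathcal T)\ge\mathrm{Com}(\mu)$.*
2. *Under the pattern test, for every strategy, the limit superior of the sender's average payoff is almost surely at most $\mathrm{Com}_+(\mu)$.*

*Consequently, if the game is regular at $\mu$,*
$$\min_{\mathcal T\text{ admissible}}\mathrm{Val}(\mu,\mathcal T)=\mathrm{Val}(\mu,\mathcal T^\star)=\mathrm{Com}(\mu).$$

*Proof sketch.* Part 1 follows from Lemma 1. For part 2, consider the empirical distribution of finite windows of play along horizons at which the sender passes. Every limit point lies in $\Lambda(\mu)$, which bounds her payoff by $W$.

It remains to show that commitment attains $W$. A process in $\Lambda(\mu)$ cannot simply be played, because it relies on an infinite past. Restarting it periodically also causes a problem, because messages from earlier blocks may let the receiver decode the current ones. We round the limiting forecasts to a finite set. The result is a stationary process on a finite alphabet, so its entire past carries only $o(\ell)$ information about its next $\ell$ periods. Disclosing all past signals at the start of a long block therefore barely changes the posteriors within the block. Such blocks can be concatenated. ∎

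Without private signals, every Bayesian strategy satisfies $f_t=p_t$, because the seed carries no information about the states. This gives an answer to the first half of Jain and Perchet's question.

**Corollary 1.** *Suppose $S$ is a singleton. Under the pattern test, truthful forecasting is optimal for every stationary ergodic $\mu$ and every game regular at $\mu$.*

For Markov environments, finitely many lags are almost enough. The next bound requires no assumption on mixing times.

**Proposition 3.** *Let $\mu$ be a stationary ergodic Markov chain of order $r$ on $X$. Under $\mathcal T_k$, for every strategy and every $\alpha>0$, the limit superior of the sender's average payoff is almost surely at most*
$$\mathrm{Com}_\alpha(\mu)+\Big(L+\frac{2L_R}{\alpha}\Big)\sqrt{\frac{2r\log|X|}{k+1}}.$$

### 3.3. Uninformed sender

Now the sender observes her signals but does not know their law or their relation to the states. One might expect that a sufficiently elaborate test could exploit this. It cannot.

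**Theorem 2.** *For every admissible test and every $\varepsilon>0$, there is one strategy whose payoff is at least $\mathrm{Com}_{-\varepsilon}(\mu)-\varepsilon$ in every stationary ergodic environment $\mu$.*

In a regular game this bound tends to $\mathrm{Com}(\mu)$ as $\varepsilon\to0$. Under the pattern test, knowledge of the process therefore has no value to the sender.

We use the following published result. A *rule* on a finite set $O$ maps finite sequences in $O$ to $\Delta(O)$. A rule and a sequence of outcomes determine a record in $(\Delta(O)\times O)^{\mathbb N}$.

**Theorem (Shmaya, 2008).** *Let $E$ be a Borel set of records. Suppose that for every rule, the record lies in $E$ almost surely when outcomes are drawn according to that rule. Then for every $\eta>0$ there is a distribution $\zeta$ over rules such that, for every outcome sequence, the record lies in $E$ with $\zeta$-probability at least $1-\eta$.*

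*Proof sketch of Theorem 2.* The sender runs block policies that are optimal for a universal model of the process, and she learns the block length by regret matching. This produces provisional forecasts that are asymptotically correct posteriors and that earn the commitment value. They may nevertheless fail the test.

She therefore applies Shmaya's theorem to a stronger test, which also demands a quadratic score as good as that of the provisional forecasts. Any forecasts computed from the same information that meet this demand must be close to the provisional ones. They earn nearly the same payoff. ∎

### 3.4. Application: a commissioned analyst

A market is good ($\omega=1$) or bad ($\omega=0$), and keeps its state with probability 0.8. An investor buys when the forecast of a good market is at least 0.6. The analyst earns 1 for each purchase and 0 otherwise.

The table compares three payoffs. The last column is the static persuasion value whose prior is the distribution of truthful forecasts, which is the benchmark of Jain and Perchet (2024).

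| Analyst observes | Truthful forecasts | Pattern test | Static persuasion |
|---|---|---|---|
| Past states | 1/2 | 1/2 | 3/4 |
| Past states and the coming state | 1/2 | 2/3 | 5/6 |

For the second row, a Bayesian investor begins each period with belief 0.8 or 0.2, according to the last state. Under commitment the analyst obtains a purchase with probability 1 in the first case and $0.2/0.6$ in the second. The average is $2/3$. This value is continuous in the threshold, so the game is regular.

By Theorem 1, the pattern test removes the gain from pooling over public history. No admissible test removes the remaining gain of $1/6$, which comes from private information.

No fixed memory suffices for all environments. Lower the threshold to 0.4, remove the signals, and let $\omega_t=\omega_{t-k-1}$ with probability 0.8. Each state is then independent of the preceding $k$ states. Block frequencies of this finite Markov chain converge almost surely at rate $o(T^{-1/3})$, so the constant forecast $1/2$ eventually always passes $\mathcal T_k$. It earns 1, while the commitment value is $1/2$.

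## 4. Enforcing truthful forecasts

Stationarity cannot be deleted from the upper bound in Theorem 1. The constant forecast $1/2$ is truthful for fair coin tosses. Hence, given any admissible test, it fails with density zero on some sequence in which half of the states are good. Let $\mu$ be the point mass on that sequence. With threshold 0.4 the sender earns 1, and her commitment value is $1/2$.

We now determine where Corollary 1 has an analogue. Let $\mathcal P$ be any class of environments, with or without signals.

**Definition 4.** A test *enforces truthfulness* on $\mathcal P$ if, for every $\mu\in\mathcal P$ and every strategy, $\frac1T\sum_{t\le T}\|f_t-p_t\|\to0$ almost surely on the event that failures have density zero. The sender is *redundant* on $\mathcal P$ if there is a rule $q$ on $\Omega$ such that $\frac1T\sum_{t\le T}\|q(\omega_1^{t-1})-p_t\|\to0$ almost surely under every $\mu\in\mathcal P$.

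**Theorem 3.** *Some admissible test enforces truthfulness on $\mathcal P$ if and only if the sender is redundant on $\mathcal P$.*

*Proof.* Suppose the sender is redundant, and write $q_t=q(\omega_1^{t-1})$. Let her pass in period $T+1$ if and only if
$$\sum_{t\le T}\big(\|\delta_{\omega_t}-f_t\|^2-\|\delta_{\omega_t}-q_t\|^2\big)\le T^{2/3}.$$
Given $U$ and $x_1^{t-1}$, the $t$-th summand has mean $\|f_t-p_t\|^2-\|q_t-p_t\|^2$. This is nonpositive for truthful forecasts. The test is therefore admissible, by Azuma's inequality and the Borel–Cantelli lemma.

If failures have density zero, every horizon $T$ is within $o(T)$ of a passing period. The displayed sum is then at most $o(T)$. The strong law for bounded martingale differences gives
$$\sum_{t\le T}\|f_t-p_t\|^2\le\sum_{t\le T}\|q_t-p_t\|^2+o(T)=o(T).$$

Conversely, suppose an admissible test enforces truthfulness. Apply Shmaya's theorem with $\eta=1/4$ to the set of records on which failures have density zero. Let $q(\omega_1^{t-1})$ minimize $y\mapsto\int\|\varphi(\omega_1^{t-1})-y\|\,d\zeta(\varphi)$ over $\Delta(\Omega)$.

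Fix $\mu\in\mathcal P$ and write $\varphi_t=\varphi(\omega_1^{t-1})$. Each rule $\varphi$ is a strategy. By Fubini's theorem, for $\mu$-almost every path, the set $G$ of rules with $\frac1T\sum_{t\le T}\|\varphi_t-p_t\|\to0$ has $\zeta(G)\ge3/4$. The choice of $q_t$ and the triangle inequality give
$$0\ge\int\big(\|\varphi_t-q_t\|-\|\varphi_t-p_t\|\big)d\zeta\ \ge\ (2\zeta(G)-1)\|q_t-p_t\|-2\int_G\|\varphi_t-p_t\|\,d\zeta .$$
Hence $\|q_t-p_t\|\le4\int_G\|\varphi_t-p_t\|\,d\zeta$. Averaging over $t$ and using bounded convergence shows that the sender is redundant. ∎

## 5. Related literature

**Strategic information transmission.** The closest work is Jain and Perchet (2024), from which we take the game and the question. Their test has no memory, and its margins are adapted to the process. Their static value corresponds to commitment against a receiver who ignores the history. Guo and Shmaya (2021) and Feng and Tang (2025) connect calibration with persuasion (Kamenica and Gentzkow, 2011) in static models.

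Frequency tests also sustain communication in the Markov models of Renault, Solan and Vieille (2013), Escobar and Toikka (2013), and Jain (2026). In those papers the process is known and messages are not scored against publicly revealed states.

Our benchmark belongs to the literature on dynamic persuasion with commitment (Ely, 2017; Renault, Solan and Vieille, 2017). Lehrer and Shaiderman (2025, 2026) study its long-run value for Markov chains. Proposition 1 covers general stationary ergodic processes of states and signals. Proposition 2 is a dynamic counterpart of the generic irrelevance of tie-breaking in static persuasion (Lipnowski, Ravid and Shishkin, 2024).

**Calibration and expert testing.** Calibration with checking rules goes back to Dawid (1982). See also Kalai, Lehrer and Smorodinsky (1999), Lehrer (2001), and Sandroni, Smorodinsky and Vohra (2003). Continuous checks appear in Kakade and Foster (2008). The form of the pattern test is thus familiar. What is new is its value against a biased, privately informed sender, and its optimality among admissible tests.

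Sandroni (2003) and Shmaya (2008) show that general tests can be passed in ignorance. Theorem 2 adds an optimal payoff guarantee. Its device of passing a test while matching another forecaster's score is related to calibeating (Foster and Hart, 2023). Theorem 3 is a short consequence of Shmaya's theorem. Learnable classes enter expert testing in Al-Najjar et al. (2010), where the aim is to screen out ignorant experts.

**Learning in games.** Haghtalab, Podimata and Yang (2023) and Lin and Chen (2025) obtain commitment benchmarks against learning agents who repeatedly face a fixed stage problem. Here private information persists, and the benchmark is itself a dynamic problem. Our proofs use the bound on belief movements by entropy, familiar from reputation theory (Gossner, 2011). They also use universal prediction (Ryabko, 1988) and regret matching (Hart and Mas-Colell, 2000).

## 6. Conclusion

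In stationary ergodic environments and regular games, the strictest admissible test gives the sender exactly her commitment value. The receiver can impose this value without knowing the process, and the sender can approach it without knowing the process. Testing removes every gain from misreporting beyond what a fully informed Bayesian receiver would concede.

Our results are asymptotic, and the strategy in Theorem 2 is not explicit because Shmaya's theorem is nonconstructive. We have not determined which nonstationary classes with private signals admit one test attaining the commitment value throughout the class. The proofs also rely on the receiver's actions having no effect on the states.

## Appendix A. Omitted results and proofs

Throughout, $v$ is $K$-Lipschitz and $B=\max|v|$. We write $H$, $I$ and $D$ for entropy, mutual information and relative entropy, in natural units. Pinsker's inequality gives $\|g-g'\|^2\le\|g-g'\|_1^2\le2D(g\,\|\,g')$. The law of $x_1^T$ under $\mu$ is $\mu_T$.

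### A.1. Proof of Lemma 1

Suppose each $\omega_t$ is drawn from $f_t$. For each check, the terms $h_t^j(\delta_{\omega_t}-f_t)$ are bounded martingale differences. By Azuma's inequality, the norm of their average has $L^8$ norm at most $CT^{-1/2}$, where $C$ depends only on $|\Omega|$. Minkowski's inequality gives the same bound for $e_T$. Thus
$$\mathbb P(e_T>T^{-1/3})\le C^8T^{-4/3}.$$
By Borel–Cantelli there are almost surely only finitely many failures. The same proof applies to $\mathcal T_k$.

For the second statement, represent the conditional law of $f_t$ given the earlier record as a Borel function of that record and a uniform variable $U_t$, with the $U_t$ independent. Generate $f_t$ in this way and draw $\omega_t$ from $f_t$. The resulting process has the original law. Conditional on $(U_t)_{t\geq1}$, the forecasts follow a rule of the past states, and the states are drawn according to that rule. Admissibility and Fubini's theorem complete the proof. ∎

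### A.2. Lemma 2: limits of play

Extend the forecasts to $t\le0$ by a constant, and let $\theta$ be the shift on the compact metric space $(X\times\Delta(\Omega))^{\mathbb Z}$. Define the random measure
$$\lambda_T=\frac1T\sum_{t=1}^T\delta_{\theta^t(x,f)} .$$

**Lemma 2.** *Let $\mu$ be stationary and ergodic.*

1. *For every strategy, almost surely every weak limit point of $(\lambda_T)$ satisfies (M) and (N).*
2. *For every sequence of strategies $(\sigma_T)$, every weak limit point of $(\mathbb E_{\sigma_T}\lambda_T)$ satisfies (M) and (N).*

*Proof.* Limit points are shift invariant because $\lambda_T$ and its shift differ by $O(1/T)$ in total variation. Their $x$-marginal is $\mu$, by Birkhoff's theorem in part 1 and by stationarity in part 2.

For (N), let $\pi_n=\mu(x_0=\cdot\mid x_{-n}^{-1})$, defined arbitrarily on null cylinders, and let $G_m=\sup_{n\ge m}\|\pi_n-\pi_m\|$. By martingale convergence, $\pi_n\to\pi_\infty:=\mu(x_0=\cdot\mid x_{<0})$ almost surely, and $\mathbb EG_m\to0$.

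Fix $m$ and a monomial $h$ in finitely many coordinates of $\delta_{x_{-i}}$, $i\ge1$, and $f_{-i}$, $i\ge0$. For all sufficiently large $t$, the variable $h\circ\theta^t$ is a function of $(U,x_1^{t-1})$. Also $\pi_{t-1}\circ\theta^t=\mu(x_t=\cdot\mid x_1^{t-1})$. Therefore, apart from finitely many initial terms,
$$N_t=(h\circ\theta^t)\,(\delta_{x_t}-\pi_{t-1}\circ\theta^t)$$
is a sequence of bounded martingale differences. Moreover,
$$\Big\|\int h\,(\delta_{x_0}-\pi_m)\,d\lambda_T\Big\|\le\Big\|\frac1T\sum_{t\le T}N_t\Big\|+\frac1T\sum_{t\le T}G_m\circ\theta^t+O(1/T).$$

The right side converges almost surely to $\mathbb EG_m$. Its expectation is at most $\mathbb EG_m+O(T^{-1/2})$, uniformly over strategies. The integrand on the left is continuous, and there are countably many pairs $(h,m)$. In both parts, every limit point $\lambda$ thus satisfies
$$\Big\|\int h\,(\delta_{x_0}-\pi_m)\,d\lambda\Big\|\le\mathbb EG_m\quad\text{for all }h,m.$$
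Since the $x$-marginal is $\mu$, letting $m\to\infty$ gives $\int h(\delta_{x_0}-\pi_\infty)\,d\lambda=0$. By Stone–Weierstrass, the monomials span a dense subspace of the continuous functions of $(x_{<0},f_{\le0})$. This proves (N). ∎

### A.3. Lemma 3: disclosing the past

Let $(\mathrm C_k)$ be condition (C) with the conditioning restricted to $(\omega_{-k}^{-1},f_{-k}^0)$.

**Lemma 3.** *Suppose $\lambda$ satisfies (M) and (N).*

1. *If it satisfies (C), then $\int v(f_0)\,d\lambda\le\liminf_\ell w_\ell$.*
2. *If it satisfies $(\mathrm C_k)$ and $\mu$ is Markov of order $r$, then*
$$\int v(f_0)\,d\lambda\le w_{k+1}+K\sqrt{\frac{2r\log|X|}{k+1}}.$$

*Proof.* Fix $\eta>0$. Round $f_t$ to a point $m_t$ of a finite subset of $\Delta(\Omega)$ by a fixed Borel map with $\|m_t-f_t\|\le\eta$. In part 1, fix any $\ell$ and let $\xi=x_{\le0}$. In part 2, let $\ell=k+1$ and $\xi=x_{1-r}^0$. For $1\le t\le\ell$, define
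$$g_t=\lambda(\omega_t=\cdot\mid m_1^t,\omega_1^{t-1}),\qquad g_t^+=\lambda(\omega_t=\cdot\mid\xi,m_1^t,\omega_1^{t-1}).$$
By (C) or $(\mathrm C_k)$, we have $g_t=\mathbb E[f_t\mid m_1^t,\omega_1^{t-1}]$. Hence $\|g_t-m_t\|\le\eta$ and $\|g_t-f_t\|\le2\eta$.

By (N), together with the Markov property in part 2,
$$\lambda(x_t=\cdot\mid\xi,m_1^t,x_1^{t-1})=\mu(x_t=\cdot\mid\xi,x_1^{t-1}).$$
Conditional on $\xi$, the sequence $(m_1,x_1,\dots,m_\ell,x_\ell)$ is therefore generated by the law $\mu(x_1^\ell=\cdot\mid x_{\le0})$ and the $\ell$-period policy $\kappa_t=\lambda(m_t=\cdot\mid\xi,m_1^{t-1},x_1^{t-1})$. Its posteriors are the $g_t^+$. Consequently,
$$\frac1\ell\sum_{t=1}^\ell\mathbb E\,v(g_t^+)\le w_\ell .$$

Let $J_\ell=I(\xi;m_1^\ell,\omega_1^\ell)$. The chain rule gives
$$\sum_{t=1}^\ell\mathbb E\,D(g_t^+\|g_t)=\sum_{t=1}^\ell I(\xi;\omega_t\mid m_1^t,\omega_1^{t-1})\le J_\ell .$$
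Using stationarity and the inequalities of Pinsker and Jensen, we obtain
$$\int v(f_0)\,d\lambda\le w_\ell+2K\eta+K\sqrt{2J_\ell/\ell}. \tag{2}$$

In part 2, $J_\ell\le H(\xi)\le r\log|X|$, and we let $\eta\to0$.

In part 1, $z_t=(x_t,m_t)$ is stationary on a finite alphabet. Its entropy rate is $\bar H=H(z_1\mid z_{\le0})=\lim_\ell H(z_1^\ell)/\ell$. Thus
$$J_\ell\le I(z_{\le0};z_1^\ell)=H(z_1^\ell)-\ell\bar H=o(\ell).$$
In (2), let $\ell\to\infty$ with $\eta$ fixed, and then let $\eta\to0$. ∎

### A.4. Lemma 4: concatenating blocks

**Lemma 4.** *Let $\rho$ be a law on $X^{\mathbb N}$. There are a strategy $(y_t)$, depending only on $\rho$ and $v$, and a filtration $(\mathcal G_t)$ such that $(y_1^t,\omega_1^{t-1})$ is $\mathcal G_t$-measurable and the following holds. For every stationary $\mu$ with $D(\mu_T\|\rho_T)=o(T)$, writing $g_t=\mathbb P_\mu(\omega_t=\cdot\mid\mathcal G_t)$,*
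$$\liminf_T\frac1T\sum_{t\le T}\mathbb E\,v(y_t)\ge\sup_\ell w_\ell,
\qquad
\sum_{t\le T}\mathbb E\|g_t-y_t\|^2\le2D(\mu_T\|\rho_T). \tag{3}$$

*Proof.* **Continuity.** We first show that
$$|V_\ell(P)-V_\ell(P')|\le(B+2K)\|P-P'\|_1. \tag{4}$$
Extend $v$ to the nonnegative orthant by $\tilde v(z)=\|z\|_1v(z/\|z\|_1)$ and $\tilde v(0)=0$. This function is $(B+2K)$-Lipschitz for $\|\cdot\|_1$.

For a fixed policy, the period-$t$ payoff is a sum over public histories $(m_1^t,\omega_1^{t-1})$. Each summand is $\tilde v$ evaluated at the vector of joint probabilities of that history and $\omega_t$. These probabilities are the image of $P$ under a stochastic kernel, which contracts $\|\cdot\|_1$. Averaging over $t$ and taking suprema proves (4).

**Blocks.** To *run an $\ell$-block after date $b$*, the sender computes
$$\hat P_b=\rho(x_{b+1}^{b+\ell}=\cdot\mid x_1^b)$$
and selects an $\ell$-period policy within $1/(b+1)$ of $V_\ell(\hat P_b)$. She generates its messages with fresh randomness. She lets $y_t$ be the resulting posterior, computed under $\hat P_b$. Conditionals on $\rho$-null histories are chosen arbitrarily. Such histories are also $\mu$-null.

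Divide time into consecutive epochs, with epoch $n$ of length $n$. To *use length $\ell$* in an epoch is to run as many consecutive $\ell$-blocks as fit and to fill the remainder with 1-blocks.

Let $\Gamma_{n,\ell}$ be the expected sum of $v(y_t)$ in epoch $n$ when length $\ell$ is used. Here the expectation is over messages only, with $x$ held fixed. The sender can compute every $\Gamma_{n,\ell}$ at the end of the epoch, and $|\Gamma_{n,\ell}|\le Bn$.

Fix $\ell$ and put $P_b=\mu(x_{b+1}^{b+\ell}=\cdot\mid x_1^b)$. By (4), the expected average of $v(y_t)$ in an $\ell$-block, given $x_1^b$, is at least
$$V_\ell(P_b)-\frac1{b+1}-(2B+2K)\|P_b-\hat P_b\|_1 .$$
Stationarity, martingale convergence and (4) imply $\mathbb EV_\ell(P_b)\to w_\ell$ as $b\to\infty$. By the chain rule, the sum of $\mathbb ED(P_b\|\hat P_b)$ over disjoint blocks in $\{1,\dots,T\}$ is at most $D(\mu_T\|\rho_T)=o(T)$. Hence $\mathbb E\|P_b-\hat P_b\|_1$ averages to zero over these blocks. The remainders of the epochs have density zero. With $T_N=N(N+1)/2$, it follows that
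$$\liminf_N\frac1{T_N}\sum_{n\le N}\mathbb E\,\Gamma_{n,\ell}\ge w_\ell. \tag{5}$$

**Choosing the length.** In epoch $n$ the sender uses length $\ell$ with a probability $\beta_{n,\ell}$, defined recursively. Put
$$\bar\Gamma_n=\sum_\ell\beta_{n,\ell}\Gamma_{n,\ell},\qquad Q_{n,\ell}=\sum_{i\le n}(\Gamma_{i,\ell}-\bar\Gamma_i).$$
Let $\beta_{n,\ell}$ be proportional to $2^{-\ell}Q_{n-1,\ell}^+$, and use length 1 if all these numbers vanish.

Set $\Psi_n=\sum_\ell2^{-\ell}(Q_{n,\ell}^+)^2$. The choice of $\beta_n$ gives $\sum_\ell2^{-\ell}Q_{n-1,\ell}^+(\Gamma_{n,\ell}-\bar\Gamma_n)=0$. Therefore $\Psi_n\le\Psi_{n-1}+4B^2n^2$, and
$$Q_{N,\ell}\le2^{1+\ell/2}BN^{3/2}=o(T_N).$$
Given $x$, the expected sum of $v(y_t)$ in epoch $n$ is $\bar\Gamma_n$. Combining this with (5) proves the first part of (3), since an incomplete epoch has only $O(\sqrt T)$ periods.

**Accuracy.** Suppose period $t$ lies in a block run after date $b$. Let $\mathcal G_t$ be generated by the lengths chosen so far, $x_1^b$, all messages up to and including period $t$, and $\omega_1^{t-1}$. Then $\sigma(\mathcal G_t,\omega_t)\subseteq\mathcal G_{t+1}$.

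Given $x_1^b$, the chosen lengths and the messages of earlier blocks are independent of the future of $x$. Hence $y_t=\mathbb P_\rho(\omega_t=\cdot\mid\mathcal G_t)$. All variables generating $\sigma(\mathcal G_T,\omega_T)$ are obtained from $x_1^T$ by the same kernel under $\mu$ and $\rho$. The chain rule and the data processing inequality give
$$\sum_{t\le T}\mathbb E\,D(g_t\|y_t)\le D(\mu_T\|\rho_T).$$
Pinsker's inequality proves the second part of (3). ∎

### A.5. Proof of Proposition 1

Apply Lemma 4 with $\rho=\mu$. Then $y_t=g_t$, so $(y_t)$ is Bayesian by the tower property. Together with Lemma 3, this gives
$$W(v)\le\liminf_\ell w_\ell\le\sup_\ell w_\ell\le\mathrm{Com}(\mu;v)\le\liminf_T\mathrm{Com}^T(\mu;v).$$

Choose Bayesian strategies $\sigma_T$ within $1/T$ of $\mathrm{Com}^T(\mu;v)$. By Lemma 2, every limit point $\lambda$ of $\mathbb E_{\sigma_T}\lambda_T$ satisfies (M) and (N). For every monomial check, $\mathbb E[h_t(\delta_{\omega_t}-f_t)]=0$. Passing to the limit and applying Stone–Weierstrass gives (C). Thus $\lambda\in\Lambda(\mu)$, and continuity of $v$ implies $\limsup_T\mathrm{Com}^T(\mu;v)\le W(v)$. All the inequalities are therefore equalities. ∎

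### A.6. Proof of Proposition 2

The case $u_S=0$ is trivial. Otherwise, consider a line $\{u_R+\alpha u_S:\alpha\in\mathbb R\}$. The commitment value is monotone along it, so it contains at most countably many irregular points.

By (1), the right and left limits at $\alpha=0$ are
$$\inf_n\mathrm{Com}(\mu;v_{0,1/n})\qquad\text{and}\qquad\sup_n\mathrm{Com}(\mu;v_{-1/n,0}).$$
Each term is continuous in $u_R$, because $\mathrm{Com}(\mu;\cdot)$ is 1-Lipschitz in the supremum norm. The irregular set is therefore Borel, and Fubini's theorem shows that it is null. ∎

### A.7. Proof of Theorem 1 and Proposition 3

Under a Bayesian strategy, $\mathbb E\,u_S(\omega_t,\hat a(f_t))=\mathbb E\,\hat u(f_t)$. By Lemma 1 and bounded convergence, the expected fraction of failures tends to zero under any admissible test. This proves part 1 of Theorem 1.

For part 2, fix $\alpha>0$ and let $v=v_{0,\alpha}$, so that $\hat u\le v\le\hat u_\alpha$. Fix a strategy and a path in the probability-one event of Lemma 2. Let $Z_T$ be the sender's total payoff through period $T$, minus $TW(v)$.

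First consider horizons $T\to\infty$ with $e_T\le T^{-1/3}$. Along these horizons the average associated with each fixed check tends to zero. By Assumption 1, the sender's total payoff is at most
$$\sum_{t\le T}u_S(\omega_t,\hat a(f_t))
=\sum_{t\le T}\hat u(f_t)+\sum_{a\in A}\Big\langle u_S(\cdot,a),\ \sum_{t\le T}\mathbf 1\{\hat a(f_t)=a\}(\delta_{\omega_t}-f_t)\Big\rangle .$$
The action checks make the last sum $o(T)$. The total payoff is thus at most $T\int v(f_0)\,d\lambda_T+o(T)$.

Every limit point of $\lambda_T$ along these horizons satisfies (M) and (N) by Lemma 2. It satisfies (C) by the monomial checks and Stone–Weierstrass. Hence $Z_T\le o(T)$ along these horizons.

For a general horizon $T$, let $\tau\le T$ be the last passing period. The sequence $Z$ does not increase in a period of failure, because $-c\le\min v\le W(v)$. Therefore $Z_T\le Z_\tau\le Z_{\tau-1}+2L$. Either $\tau=1$, or $\tau-1$ is a horizon of the kind just considered. It follows that $\limsup_TZ_T/T\le0$.

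By Proposition 1 and (1),
$$W(v)=\mathrm{Com}(\mu;v)\le\mathrm{Com}_\alpha(\mu).$$
Letting $\alpha\downarrow0$ proves part 2. Since payoffs are bounded, the reverse Fatou lemma gives $\mathrm{Val}(\mu,\mathcal T^\star)\le\mathrm{Com}_+(\mu)$. The last assertion of Theorem 1 follows.

Under $\mathcal T_k$ the same argument applies, except that the limit points satisfy $(\mathrm C_k)$ in place of (C). Replace $W(v)$ by the bound in part 2 of Lemma 3. Proposition 1 gives $w_{k+1}\le\mathrm{Com}(\mu;v)\le\mathrm{Com}_\alpha(\mu)$. Finally, $R_0$ and $R_\alpha$ have Lipschitz constants at most $L_R$ and $L_R+\alpha L$, so we may take $K=L+2L_R/\alpha$. This proves Proposition 3. ∎

### A.8. Proof of Theorem 2

Let $v=v_{-\varepsilon,0}$, so that $\hat u_{-\varepsilon}\le v\le\hat u$. Fix $\eta\in(0,1)$.

**Provisional forecasts.** Enumerate as $\rho^1,\rho^2,\dots$ the finite-order Markov chains on $X$ with uniform initial law and positive rational transition probabilities. Let $\rho=\sum_i2^{-i}\rho^i$. For every stationary $\mu$ and every $i$,
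$$D(\mu_T\|\rho_T)\le i\log2+D(\mu_T\|\rho^i_T).$$
Among chains of order $k$, the limit of $D(\mu_T\|\rho_T^i)/T$ can be made arbitrarily close to $H(x_0\mid x_{-k}^{-1})-H(x_0\mid x_{<0})$. This difference tends to zero as $k\to\infty$. Hence $D(\mu_T\|\rho_T)=o(T)$ for every stationary $\mu$.

Let $(y_t)$ and $(\mathcal G_t)$ be given by Lemma 4 for this $\rho$. Choose a finite $\eta$-net $M\subset\Delta(\Omega)$. For $t\ge2$, round $y_t$ to $\bar y_t\in M$ with $\|y_t-\bar y_t\|\le\eta$. Let $\bar y_1$ be a fixed point of $M$.

**Passing the test.** Take $O=\Omega\times M$, with outcomes $o_t=(\omega_t,\bar y_{t+1})$. Given a prediction of $o_t$, let $f_t$ be its $\Omega$-marginal. Let $E$ be the Borel set of records on which both of the following hold:

- the given test, applied to $(f_t,\omega_t)$, produces failures with density zero;
- $\displaystyle\limsup_T\frac1T\sum_{t\le T}\big(\|\delta_{\omega_t}-f_t\|^2-\|\delta_{\omega_t}-\bar y_t\|^2\big)\le0$.

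Suppose the outcomes are drawn according to the rule that makes the predictions. Then $\mathbb P(\omega_t=\cdot\mid o_1^{t-1})=f_t$, so the first property holds almost surely by Lemma 1. The summands in the second property have conditional mean $-\|f_t-\bar y_t\|^2\le0$. It therefore holds almost surely by the martingale strong law.

Shmaya's theorem supplies a distribution $\zeta$ over rules. The sender draws $\varphi$ from $\zeta$, independently of everything else, and announces the $\Omega$-marginal $f_t$ of $\varphi(o_1^{t-1})$. This is a strategy, since she knows $\bar y_t$ at the beginning of period $t$. It does not depend on $\mu$.

**Payoff.** Fix a stationary ergodic $\mu$. The outcome sequence is independent of $\varphi$, so the record lies in $E$ with probability at least $1-\eta$. By the reverse Fatou lemma, the expected fraction of failures has limit superior at most $\eta$. Likewise, the expected average in the second property has limit superior at most $2\eta$, because each summand is at most 2.

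Both $f_t$ and $\bar y_t$ are measurable with respect to $\sigma(\mathcal G_t,\varphi)$. The conditional law of $\omega_t$ given this $\sigma$-field is $g_t$. Therefore
$$\mathbb E\big[\|\delta_{\omega_t}-f_t\|^2-\|\delta_{\omega_t}-\bar y_t\|^2\big]=\mathbb E\|g_t-f_t\|^2-\mathbb E\|g_t-\bar y_t\|^2 .$$
Together with (3), this yields
$$\limsup_T\frac1T\sum_{t\le T}\mathbb E\|g_t-f_t\|^2\le2\eta+\eta^2\le3\eta .$$

In each period,
$$\begin{aligned}
\mathbb E\,u_S(\omega_t,\hat a(f_t))
&\ge\mathbb E\,\hat u(f_t)-L\,\mathbb E\|g_t-f_t\|\\
&\ge\mathbb E\,v(y_t)-K\,\mathbb E\|y_t-g_t\|-(K+L)\,\mathbb E\|g_t-f_t\| .
\end{aligned}$$
A failure reduces the period's payoff by at most $L+c$. By (3) and Proposition 1, the sender's payoff is at least
$$\mathrm{Com}(\mu;v)-(K+L)\sqrt{3\eta}-(L+c)\eta .$$
The first term is at least $\mathrm{Com}_{-\varepsilon}(\mu)$. The two error terms do not depend on $\mu$, and their sum is below $\varepsilon$ for small enough $\eta$. ∎
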